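# Global Guarantees for Local Minima of Symmetric-NMF under Simplicial Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric nonnegative matrix factorization clusters data by fitting $WW^T$ to an affinity matrix $P$. However many columns $W$ has, it can have spurious local minima even when $P$ describes a perfect clustering. We prove that restricting the rows of $W$ to the probability simplex removes this obstruction. Let $W$ have $k$ columns. For every symmetric $P$, and for the co-membership matrix $B$ of every partition into $r\le k/4$ clusters, every local minimum satisfies
$$\|WW^T-B\|_F\le O(k^6)\,\|P-B\|_2 .$$
There is no assumption on the number of points, the cluster sizes or the origin of $P$. Thus perfect clusterings have no spurious local minima, and on every input each local minimum fits $P$ within a factor $O(k^6)$ of the best such partition. We extend the result to a class of soft clusterings, and give two variants of the Frank-Wolfe algorithm that attain the guarantee from any starting point. Overparameterization by a constant factor is necessary: spurious strict local minima exist for $k=7(r-1)/6$.

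## 1 INTRODUCTION

Symmetric nonnegative matrix factorization (SymNMF) is a standard way to cluster data from pairwise similarities (Kuang et al., 2012). It approximates an affinity matrix by $WW^T$ with $W\ge0$ and reads cluster memberships from the rows of $W$. The problem is NP-hard already with two columns (Vandaele, 2026), so in practice it is solved by local search.

This paper concerns simplicial SymNMF, in which each row of $W$ is a probability distribution over clusters:
$$\text{minimize}\quad f(W)=\tfrac14\|P-WW^T\|_F^2\quad\text{over}\quad \mathcal D=\{W\in\mathbb R_+^{n\times k}:W\mathbf 1_k=\mathbf 1_n\}.\tag{1}$$
Zhao et al. (2015) proposed (1) for probabilistic clustering, and Arora et al. (2011) studied a scaled version. Zhao and Gordon (2017) showed that the Frank-Wolfe (FW) algorithm reaches an approximate KKT point of (1) in polynomially many iterations.

A KKT point need not say anything about the data. The matrix with all entries $1/k$ is a KKT point for every $P$. To justify local search, one needs to know that the *local minima* are good clusterings.

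Without the simplicial constraint they are not. Zhang (2025, Theorem 4) showed that SymNMF has a spurious local minimum on a perfect clustering with one cluster of size $m$ and $r-1$ singletons, whenever $m>k\ge r>1$. He also showed that the benign rank-one landscape is destroyed by arbitrarily small changes to the observation operator. He suggested that the practical success of nonnegative factorizations may depend on normalization or on balanced clusters. We show that the normalization in (1), together with a constant factor of extra columns, is enough. No balance is needed.

**Contributions.** Our main result (Theorem 1) bounds the distance from any approximate second-order stationary point of (1) to any partition with at most $k/4$ clusters, in terms of how well that partition explains $P$. It gives a worst-case approximation guarantee for all local minima, independent of $n$ (Corollary 1). The number of clusters need not be known: on a perfect clustering, the surplus columns vanish at every local minimum. We then show that local minima recover soft memberships when the total overlap is small (Theorem 2). Two small modifications of FW reach the required points from any initialization, one of them in polynomially many iterations (Theorem 3). Finally, we show that a constant factor of overparameterization and a polynomial loss in Theorem 1 are both unavoidable (Section 4).

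## 2 PRELIMINARY

### 2.1 CLUSTERINGS AND NONCONVEX LANDSCAPES

Throughout, $P$ is an arbitrary real symmetric matrix. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. The rows of $W$ are $w_i$, its columns are $W_h$, and $G=W^TW$.

A partition of $[n]$ has *co-membership matrix* $B$, where $B_{ij}=1$ if $i$ and $j$ share a cluster and $B_{ij}=0$ otherwise. An *assignment matrix* of $B$ is a 0/1 matrix $Z\in\mathcal D$ with $ZZ^T=B$. It is unique up to column permutation.

Unconstrained low-rank factorization has no spurious local minima in many settings (Ge et al., 2017). Those proofs move toward a rotation of the true factor, which is generally infeasible in (1). For clustering, the picture is mixed. Gaussian mixture likelihoods have arbitrarily bad local maxima with three components (Jin et al., 2016). Burer-Monteiro relaxations are benign for random graphs with two communities (Bandeira et al., 2016; McRae et al., 2024). For nonnegative factorizations of $K$-means, Zhuang et al. (2024) prove local convergence, and Xu et al. (2025) adopt a benign landscape as an empirically supported assumption.

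### 2.2 Frank-Wolfe ALGORITHM AND STATIONARITY

The gradient of $f$ is $\nabla f=(WW^T-P)W$. Its Hessian at $W$ is the quadratic form
$$H(V)=\|VW^T\|^2+\operatorname{tr}\big((V^TW)^2\big)+\|V^TW\|^2-\langle P,VV^T\rangle .\tag{2}$$
On $\mathcal D$ the gradient is $L$-Lipschitz with $L=3n+\|P\|_2$, and $\mathcal D$ has squared diameter $2n$ (Zhao and Gordon, 2017). The Lipschitz bound holds for every symmetric $P$, by (2) and $\|W\|^2\le n$.

An FW step moves $W$ toward a vertex $S$ minimizing $\langle\nabla f,S\rangle$, found by taking the smallest gradient entry in each row. The FW gap is $g=\langle\nabla f,W-S\rangle$. We supplement a small gap with a curvature condition.

**Definition 1.** A point $W\in\mathcal D$ is *$\varepsilon$-stationary* if

- **(S1)** $\langle\nabla f,S'-S\rangle\le\varepsilon^2$ for all $S,S'\in\mathcal D$ with $\operatorname{supp}S'\subseteq\operatorname{supp}W$;
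- **(S2)** $H(V)\ge-\varepsilon\|V\|^2$ for all $V$ with $V\mathbf 1_k=0$ and $\operatorname{supp}V\subseteq\operatorname{supp}W$.

Every local minimum is $0$-stationary, because the directions in (S2) are feasible with either sign. Condition (S2) involves only the face containing $W$. It can therefore be checked by an eigenvalue computation, unlike local optimality in general (Murty and Kabadi, 1987).

## 3 LOCAL MINIMA OF SymNMF UNDER SIMPLICIAL CONSTRAINT

### 3.1 A GEOMETRIC PERSPECTIVE

Problem (1) places $n$ points in a simplex so that their inner products match $P$. A partition corresponds to placing each cluster at its own vertex. If some partition explains $P$ well, then every stationary placement is close to this one.

**Theorem 1.** *Let $B$ be the co-membership matrix of any partition into $r\le k/4$ clusters. Let $W$ be $\varepsilon$-stationary for (1), and put $\sigma=\|P-B\|_2+\varepsilon$. Then some assignment matrix $Z$ of $B$ satisfies*
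$$\|W-Z\|^2=O(rk^5\sigma),\qquad \|WW^T-B\|=O(rk^5\sigma).$$

**Corollary 1.** *Let $k\ge4$ and let $W$ be any local minimum of (1).*

*(a) If $P$ is a co-membership matrix with at most $k/4$ clusters, then $W$ is an assignment matrix of $P$.*

*(b) For every $P$, $\|P-WW^T\|\le O(k^6)\min_B\|P-B\|$, where $B$ ranges over partitions with at most $k/4$ clusters.*

*(c) If $P$ has entries in $\{0,1\}$, then $\|P-WW^T\|\le O(k^8)\min_U\|P-UU^T\|$, where $U$ ranges over row-stochastic matrices with at most $k/4$ columns.*

*Proof.* Parts (a) and (b) follow from Theorem 1 and the triangle inequality. For (c), label each row of $U$ by a largest coordinate, and let $B$ describe the resulting partition. Rows with equal labels have inner product at least $k^{-2}$. Rows with different labels have inner product at most $1/2$. Hence $\|P-B\|\le k^2\|P-UU^T\|$, and (b) applies. ∎

The proof of Theorem 1 has four steps. First, the points of each cluster lie near a common mean. Second, a counting argument finds an almost empty column. Third, this column bounds the Lagrange multipliers from below, which makes it unstable for two large clusters to favor the same vertex. Finally, once the clusters favor different vertices, each is displaced from its vertex only by intruding mass, and the total intrusion satisfies a contraction inequality.

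### 3.2 LANDSCAPE ANALYSIS

Fix $B$ and $W$ as in Theorem 1 and write $E=P-B$. We use only $\|E\|_2\le\sigma$ and $\varepsilon\le\sigma$. We may therefore assume $\sigma>0$, since the case $\sigma=0$ follows by a limit. Proofs omitted from this section are in Appendix A.

The first lemma reduces the second bound of the theorem to the first.

**Lemma 1.** *For any $W^*\in\mathcal D$, with $\sigma^*=\|P-W^*W^{*T}\|_2+\varepsilon$,*
$$\|WW^T-W^*W^{*T}\|\le\|W-W^*\|^2+3\sqrt k\,\sigma^* .$$

**Bound on the spread of a cluster.** Let cluster $C$ have size $n_C$ and mean row $\bar w_C$. Let $\Delta$ be the matrix with rows $w_i-\bar w_C$ for $i\in C$.

**Lemma 2.** *We have $\|\Delta\|^2\le2k\sigma$. If $T$ is a nonempty subset of a cluster, with mean row $u$ and scatter matrix $\Sigma=\sum_{i\in T}(w_i-u)(w_i-u)^T$, then*
$$\operatorname{tr}\Sigma\le2k\sigma,\qquad\|\Sigma\|\le2\sqrt k\,\sigma,\qquad\langle\Sigma,G\rangle\le4k\sigma^2 .$$

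**Bound on the lightest column.** For a probability vector $u$, put
$$p=\max_hu_h,\qquad q=1-p,\qquad t=t(u)=\min_h\sum_{l\ne h}u_l^2,\qquad d=p-\|u\|^2=pq-t .$$
The following facts are immediate:
$$q^2/k\le t\le\min(pq,q^2),\qquad 0\le d\le pq,\qquad 1-\|u\|^2=q+d\ge2t .\tag{3}$$
The function $\sqrt{t(u)}$ is 1-Lipschitz, as a minimum of 1-Lipschitz functions. For each cluster, fix a largest coordinate $h(C)$ of $\bar w_C$ and call it the *top* of $C$.

**Lemma 3.** *Some column $l$ has $G_{ll}=O(\sigma)$.*

*Proof.* Define
$$a_{Ch}=n_C\bar w_{Ch}^2,\qquad b_{Ch}=\sum_{i\in C}\Delta_{ih}^2,\qquad b_C=\sum_hb_{Ch},\qquad \mu_C=\sum_{h\ne h(C)}a_{Ch}=n_C\,t(\bar w_C).$$
Then $G_{hh}=\sum_C(a_{Ch}+b_{Ch})$. Say that $C$ *uses* a column $h\neq h(C)$ if $a_{Ch}>100b_{Ch}$ and $\mu_C>100(\sigma+b_C)$.

Suppose $C$ uses two columns $h$ and $l$. Let $T=\{i\in C:w_{ih}w_{il}>0\}$, with mean row $u$. Each point with $w_{ih}=0$ contributes $\bar w_{Ch}^2$ to $b_{Ch}$, and likewise for $l$. Hence $|T|\ge0.98n_C$. Also $|T|\,\|u-\bar w_C\|^2\le b_C\le\mu_C/100$. The Lipschitz property gives
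$$|T|\,t(u)\ge(\sqrt{0.98}-0.1)^2\mu_C\ge0.79\mu_C .$$

Apply (S2) to $V=\mathbf 1_T(e_h-e_l)^T$. The second term of (2) is at most the first, so
$$-2\sigma|T|\le2|T|\,\|W_h-W_l\|^2-2|T|^2(1-\|u\|^2)+2\sigma|T| .$$
Using $W\ge0$ and (3), we obtain
$$G_{hh}+G_{ll}\ge\|W_h-W_l\|^2\ge1.58\mu_C-2\sigma\ge\tfrac32\mu_C .$$
Thus $C$ uses at most one column with $G_{hh}<\frac34\mu_C$.

Discard these exceptional columns and all tops. A set $\mathcal U$ of at least $k-2r$ columns remains. We may assume none of them is zero. For $h\in\mathcal U$ put $\phi_h=\sum_{C\text{ uses }h}a_{Ch}/G_{hh}\in[0,1]$. Each cluster contributes at most $4/3$ to $\sum_{h\in\mathcal U}\phi_h$. Therefore
$$\sum_{h\in\mathcal U}(1-\phi_h)\ge k-2r-\tfrac43r\ge k/6 .$$
By the definition of use and Lemma 2,
$$\sum_{h\in\mathcal U}(1-\phi_h)G_{hh}\le101\sum_Cb_C+100\sum_C(\sigma+b_C)=O(k\sigma).$$
Dividing the two bounds proves the lemma. ∎

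**Bound on the curvature toward a vertex.** Call $C$ *large* if $n_C\ge Kk^5\sigma$. The absolute constant $K\ge1$ is fixed in Lemma 5. Until then, no implicit constant depends on it.

For a large cluster with top $h$, define its *core* $T=\{i\in C:w_{ih}>0\}$. Since $\bar w_{Ch}\ge1/k$, Lemma 2 gives
$$|C\setminus T|\le2k\sigma/\bar w_{Ch}^2\le2k^3\sigma\le n_C/2 .\tag{4}$$
Let $\nu=|T|$, and let $u$ and $\Sigma$ be the mean and scatter of $T$. The deleted rows have no mass in column $h$, so $h$ is also a largest coordinate of $u$. Define $p,q,t,d$ from $u$ as above, and put
$$v=e_h-u,\qquad M=\sum_{j\notin T}w_jw_j^T,\qquad A=\nu(1-\|u\|^2)I-M .$$

Let $V$ have rows $e_h-w_i$ for $i\in T$ and zero rows elsewhere. This direction moves the core toward its top vertex, and it is allowed in (S2). It satisfies
$$V^TV=\nu vv^T+\Sigma,\qquad V^TW=\nu vu^T-\Sigma,\qquad\|V\|^2\le2\nu,\qquad\|v\|^2\le2q^2 .\tag{5}$$

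**Lemma 4.** *For every large cluster,*

*(a) $(Au)_h\ge-O(\sqrt{\sigma\nu p})$;*

*(b) $\langle Au,v\rangle\le O(k\sigma/p)$;*

*(c) $H(V)/\nu=2\nu d^2-v^TAv+O(k\sigma)$.*

Part (a) is the multiplier bound supplied by the light column. The next lemma is the central step. It moves one cluster toward a contested vertex and another away from it.

**Lemma 5.** *If $K$ is a sufficiently large absolute constant, distinct large clusters have distinct tops.*

*Proof.* Suppose two large clusters, indexed by $a=1,2$, have the same top $h$. Assume $p_1\ge p_2=:y$, and put $\delta=K^{-1/2}$. Then
$$ky\ge1,\qquad \sigma/\nu_a\le2\delta^2k^{-5}.\tag{6}$$
For either cluster let $\kappa=\sum_{l\ne h}M_{hl}u_l\ge0$, so that $(Au)_h=pA_{hh}-\kappa$.

*Step 1: neither mean is too close to $e_h$.* Lemma 4(a) and (6) give $A_{hh}\ge-O(\delta y^2)\nu$. For the first cluster we also have $A_{hh}\le2\nu_1q_1-\nu_2p_2^2$. Hence, for large $K$,
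$$2q_1+y^2/100\ge(\nu_2/\nu_1)p_2^2 .$$
The same holds with the indices exchanged. Multiplying the two inequalities removes the cluster sizes:
$$(2q_1+y^2/100)(2q_2+y^2/100)\ge p_1^2y^2 .$$
Since $q_1\le q_2=1-y$, this gives $2(1-y)\ge0.99y^2$, so $q_2\ge1/4$. If $q_1<1/4$, it also gives $q_1\ge y^2/8$.

Thus each cluster has either $p_a\ge y$ and $q_a\ge1/4$, or $p_a\ge3/4$ and $q_a\ge y^2/8$. In both cases
$$p_a^{5/2}q_a=\Omega(y^{5/2}),\qquad p_a^3q_a^2=\Omega(y^4).\tag{7}$$
Set $\alpha_a=1/(\nu_ap_aq_a)$. We will test (S2) on $\alpha_1V_1-\alpha_2V_2$.

*Step 2: the diagonal terms.* Substituting $A_{hh}=((Au)_h+\kappa)/p$ gives the identity
$$v^TAv=\frac qp(Au)_h+\frac\kappa p-\langle Au,v\rangle .$$
Let $\rho=\sum_{l\ne h}u_{1l}u_{2l}\ge0$. Keeping only the rows of $T_2$ in $\kappa_1$, and using Lemma 2, we get $\kappa_1\ge\nu_2p_2\rho-O(\sqrt k\sigma)$. Lemma 4 now yields
$$\alpha_1^2H(V_1)\le2\Big(\frac{d_1}{p_1q_1}\Big)^2-\nu_1\nu_2\rho\,\alpha_1^2\frac{p_2}{p_1}+O\Big(\frac{k\sigma}{\nu_1p_1^3q_1^2}+\frac{\sqrt{\sigma/\nu_1}}{p_1^{5/2}q_1}\Big).$$
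By (6) and (7), the error is $O(\delta^2(ky)^{-4}+\delta(ky)^{-5/2})=O(\delta/(ky))$. The same bound holds with the indices exchanged.

*Step 3: the mixed term.* Write $N_a=V_a^TW$. The cores are disjoint and $B$ vanishes between them. So the bilinear form of (2) is
$$H(V_1,V_2)=\operatorname{tr}(N_1N_2)+\langle N_1,N_2\rangle-\langle E,V_1V_2^T\rangle .$$
From Lemma 2, (5)–(7) and $\|u_a\|^2\le p_a$,
$$\|\alpha_a\nu_av_au_a^T\|\le\sqrt{2/y},\qquad\|\alpha_a\Sigma_a\|=O(\delta^2k^{-9/2}y^{-5/2}),\qquad\sigma\|\alpha_aV_a\|^2=O(\delta^2k^{-5}y^{-4}).$$
Hence $\alpha_1\alpha_2H(V_1,V_2)=\alpha_1\alpha_2\nu_1\nu_2X+O(\delta/(ky))$, where
$$\begin{aligned}X&=\langle u_1,v_2\rangle\langle u_2,v_1\rangle+\langle u_1,u_2\rangle\langle v_1,v_2\rangle\\&=(p_1q_2-\rho)(p_2q_1-\rho)+(p_1p_2+\rho)(q_1q_2+\rho)\\&=2p_1q_1p_2q_2+\rho(p_1-q_1)(p_2-q_2)+2\rho^2\\&\ge2p_1q_1p_2q_2-\rho .\end{aligned}$$

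*Step 4: negative curvature.* The tolerance in (S2) is at most $\sigma\sum_a\|\alpha_aV_a\|^2=O(\delta/(ky))$. Combining the estimates gives
$$0\le2\sum_{a=1}^2\Big(\frac{d_a}{p_aq_a}\Big)^2-4-\nu_1\nu_2\rho\Big(\alpha_1\sqrt{\frac{p_2}{p_1}}-\alpha_2\sqrt{\frac{p_1}{p_2}}\Big)^2+O\Big(\frac\delta{ky}\Big).$$
By (3), both ratios $d_a/(p_aq_a)$ lie in $[0,1]$. Moreover,
$$\frac{d_2}{p_2q_2}=1-\frac{t_2}{p_2q_2}\le1-\frac{q_2}{ky}\le1-\frac1{4ky}.$$
So $0\le(-\tfrac12+O(\delta))/(ky)$, which is false for large $K$. ∎

**Bound on the total intrusion.** We now fix $K$ and finish the proof.

*Proof of Theorem 1.* Consider a large cluster. Since $M$ is entrywise nonnegative, $u^TMu\ge p^2M_{hh}$. With Lemma 4(b) and $p\ge1/k$,
$$v^TAv=A_{hh}-u^TAu-2\langle Au,v\rangle\ge\nu(1-\|u\|^2)^2-(1-p^2)M_{hh}-O(k^2\sigma).$$
Condition (S2) gives $H(V)/\nu\ge-2\sigma$. By (3), $(1-\|u\|^2)^2-2d^2=(q+d)^2-2d^2\ge q^2$. Lemma 4(c) therefore implies
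$$\nu q^2\le(1-p^2)M_{hh}+O(k^2\sigma).\tag{8}$$
If $p\ge1/3$, use $t\le q^2$. If $p<1/3$, use $t\le pq\le q^2/2$. In both cases
$$\nu t\le\tfrac89M_{hh}+O(k^2\sigma).\tag{9}$$

Let $\mathcal I$ be the sum of $M_{hh}$ over the large clusters, each with its own $M$ and top $h$. Let $J$ be the number of points in no core. By (4), $J=O(rk^5\sigma)$.

The tops are distinct by Lemma 5. So a point in no core contributes at most 1 to $\mathcal I$, and a point $j$ in the core of $C$ contributes at most $\sum_{l\ne h(C)}w_{jl}^2$. By (9) and Lemma 2,
$$\mathcal I\le J+\sum_{C\text{ large}}(\nu_Ct_C+\operatorname{tr}\Sigma_C)\le\tfrac89\mathcal I+O(rk^5\sigma).$$
Hence $\mathcal I=O(rk^5\sigma)$.

Define $Z$ by assigning each large cluster to its top and the remaining clusters to other, distinct columns. By (5) and (8),
$$\|W-Z\|^2\le2J+\sum_{C\text{ large}}(2\nu_Cq_C^2+\operatorname{tr}\Sigma_C)=O(rk^5\sigma).$$
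Lemma 1 with $W^*=Z$ gives the second bound. ∎

### 3.3 SOFT MEMBERSHIPS

Problem (1) was designed for points that belong to several clusters. Theorem 1 confines all stationary points to a small region, and there we can identify the fractional memberships too.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $W^*\in\mathcal D$ be supported on its first $r\le k/4$ columns, with each of $e_1,\dots,e_r$ occurring in at least $\beta n>0$ rows. Put $\theta=c\beta^2/k^7$. Assume $\|W^*-Z^*\|\le\theta\sqrt n$ for some 0/1 matrix $Z^*\in\mathcal D$ supported on those columns.*

*If $\sigma^*=\|P-W^*W^{*T}\|_2+\varepsilon\le\theta n$, then every $\varepsilon$-stationary $W$ satisfies, after a column permutation,*
$$\|W-W^*\|\le\frac{12k\,\sigma^*}{\beta\sqrt n}.$$
*In particular, for $P=W^*W^{*T}$ the local minima of (1) are exactly the column permutations of $W^*$.*

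**Remark.** The hypothesis allows a $\theta^2/2$ fraction of the rows to be arbitrary distributions on the $r$ clusters. Uniqueness of exact factorizations in the presence of pure rows is known (Mao et al., 2017). Theorem 2 also excludes all other local minima.

### 3.4 ALGORITHM AND CONVERGENCE ANALYSIS

FW must be modified, since it stops at saddle points such as the uniform matrix. Fix $0<\varepsilon\le1$ and put
$$\tau=\frac{\varepsilon^2}{16kLn^{3/2}}.$$
Let $\mathcal V(W)$ be the space of matrices with zero row sums supported on $\{(i,h):w_{ih}\ge\tau\}$. To *trim* $W$, move every entry smaller than $\tau$ onto a largest entry of its row.

**Algorithm 1 (FW with curvature steps).** Start at any $W^{(0)}\in\mathcal D$ and repeat:

1. Compute the FW vertex $S$ and gap $g$. If $g>\tau^2$, set $W\leftarrow W+\min\{1,g/(2nL)\}(S-W)$.
2. Otherwise, if a unit $V\in\mathcal V(W)$ has $H(V)<-4\sqrt n\,\tau$, choose its sign so that $\langle\nabla f,V\rangle\le0$ and set $W\leftarrow W+\tau V$.
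3. If neither step applies, trim $W$ and return it.

**Algorithm 2 (FW with a noisy oracle).** Put $\eta=\tau^2$ and draw $\Xi$ uniformly from $[0,\eta]^{n\times k}$ once. Start at any $W^{(0)}\in\mathcal D$. For $s=0,1,\dots$:

1. Draw independent standard Gumbel variables $\Gamma_{ih}$.
2. Let $S$ be the vertex that picks, in each row, the smallest entry of $\nabla f(W^{(s)})+\Xi-\eta\Gamma$.
3. Set $W^{(s+1)}=W^{(s)}+\frac2{s+2}(S-W^{(s)})$.

Both devices are known. Mokhtari et al. (2018) alternate FW with curvature steps. Algorithm 2 is a form of stochastic fictitious play, and our analysis of it follows Hofbauer and Sandholm (2002). Theorems 1 and 2 turn their local guarantees into global ones.

**Theorem 3.** *(a) Algorithm 1 returns an $\varepsilon$-stationary point after at most $4nLf(W^{(0)})/\tau^4$ updates.*

*(b) Almost surely, Algorithm 2 converges to a point whose trimming is $\varepsilon$-stationary.*

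Combining Theorems 1 and 3 gives the following.

**Corollary 2.** *Let $k\ge4$. From any starting point, in $\operatorname{poly}(n,k,\|P\|_2,1/\varepsilon)$ iterations, Algorithm 1 finds $W\in\mathcal D$ with*
$$\|P-WW^T\|\le O(k^6)\big(\min_B\|P-B\|+\varepsilon\big),$$
*where $B$ ranges over partitions with at most $k/4$ clusters. The trimmed limit of Algorithm 2 satisfies the same bound almost surely.*

## 4 A FAILURE CASE WITH TOO FEW COLUMNS

It is customary to set $k$ equal to the true number of clusters. This can fail even on a perfect clustering.

**Theorem 4.** *Let $j\ge1$ and $b\ge6$ be integers, and put $m=bj$, $r=m+1$ and $k=m+j$. For some co-membership matrix $P$ with $r$ clusters, (1) has a strict local minimum with $f>0$, although the global minimum is $0$.*

Taking $j=1$ gives $k=r$ for every $r\ge7$. Taking $b=6$ gives $k=7(r-1)/6$.

*Proof.* Take clusters $C_1,\dots,C_m$ of size $N$ and a cluster $C_0$ of size $\lambda N$. Call the last $j$ columns *spare*, and let $\pi$ map $[m]$ onto them $b$-to-one. Give $C_a$ the row $pe_a+qe_{\pi(a)}$, where $p=1-q$ and $0<q<m^{-2}$. Give $C_0$ the row $(e_1+\dots+e_m)/m$. Set
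$$\lambda=m^2q\Big(2(p-q)+\frac{(b-1)q^2}p\Big)\le2m^2q,\qquad\kappa=p^2-\lambda\Big(1-\frac1m\Big).$$
The ratio $\kappa/q$ tends to infinity as $q\to0$ and is negative at $q=m^{-2}$. Choose a rational $q$ with $5q<\kappa<5.5q$. Then choose $N$ so that $\lambda N$ is an integer.

*First order.* Consider the entries of $-\nabla f/N$.

- A row of $C_a$ has entry $2p^2q-\lambda p/m^2$ in column $a$ and $2pq^2-(b-1)q^3$ in column $\pi(a)$. These are equal and positive. Its other entries are nonpositive.
- A row of $C_0$ has entry $-\kappa/m$ on its support and $-bpq/m$ in the spare columns. The latter is smaller, since $bp>5.5$.

So the KKT conditions hold with strict complementarity. It remains to show that $H$ is positive definite on the face.

*Second order.* Split a direction in the face as $\bar V+V'$, where $\bar V$ is constant on clusters and $V'$ has zero cluster means. By (2),
$$H(\bar V+V')=H(\bar V)+\|V'W^T\|^2 .$$
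The last term is positive when $V'\ne0$, because every nonzero row direction in the face has nonzero inner product with some $pe_a+qe_{\pi(a)}$.

Let $\bar V$ have rows $z_a(e_a-e_{\pi(a)})$ on $C_a$, and row $x\in\mathbb R^m$ on $C_0$, where $\sum_ax_a=0$. Expanding (2) and dropping nonnegative squares gives
$$\frac{H(\bar V)}{N^2}\ge\lambda\kappa\|x\|^2+\frac{4\lambda p}m\langle x,z\rangle+c_0\|z\|^2,\qquad c_0=2(p-q)^2-4pq-q^2\ge\frac53 .$$
This form is positive definite, since $\kappa c_0>25q/3>8q\ge4\lambda p^2/m^2$.

Finally, $f>0$ because the diagonal entries of $WW^T$ are below 1. The global minimum is $0$ because $k\ge r$. ∎

Extra columns cannot make the factor in Theorem 1 a constant.

**Proposition 1.** *For all $k\ge r\ge3$ there are a partition $B$ with $r$ clusters, a nonnegative positive semidefinite $P\neq B$, and a $0$-stationary $W$ with*
$$\|WW^T-B\|\ge(r-1)(r-2)\,\|P-B\|_2 .$$

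*Proof.* Let $m=r-1$. Take $|C_a|=m-1$ for $a\in[m]$ and $|C_0|=m$. Give $C_a$ the row $e_a$ and $C_0$ the row $(e_1+\dots+e_m)/m$. Put
$$P=B+\frac1{m(m-1)}\sum_{a=1}^m\mathbf 1_{C_a}\mathbf 1_{C_a}^T .$$
The gradient is nonnegative and vanishes on $\operatorname{supp}W$, so (S1) holds. Directions in the face move only $C_0$. A constant direction $x$ has curvature $m(m-1)\|x\|^2-m^2(1-1/m)\|x\|^2=0$. The zero-mean part adds a nonnegative term as before, so (S2) holds. We have $\|P-B\|_2=1/m$, while the $C_0$ block of $WW^T-B$ has norm $m-1$. ∎

## 5 CONCLUSION

With the simplicial constraint and four columns per cluster, SymNMF has no spurious local minima on perfect clusterings of arbitrary sizes. On any input, its local minima compete with the best partition up to a factor that depends only on $k$, and small modifications of FW attain this guarantee from every start.

Two quantitative questions remain. The necessary overparameterization factor lies between $7/6$ and $4$. For $k=4r$, the optimal exponent of $k$ in Theorem 1 lies between $2$ and $6$. We also do not know whether unmodified FW succeeds from almost every starting point.

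## A MISSING PROOFS

**Proof of Lemma 1.** Put $Y=W-W^*$, $F=WW^T-W^*W^{*T}$ and $E^*=P-W^*W^{*T}$. We use the standard identity $YW^T+WY^T=F+YY^T$ (see Ge et al., 2017). By (S1),
$$\langle F-E^*,F+YY^T\rangle=2\langle\nabla f,Y\rangle\le2\sigma^{*2}.$$
Since $F$ has rank at most $2k$,
$$\|F\|\big(\|F\|-\|Y\|^2-\sqrt{2k}\,\sigma^*\big)\le\sigma^*\|Y\|^2+2\sigma^{*2}.$$
This fails if $\|F\|>\|Y\|^2+(\sqrt{2k}+1)\sigma^*$. The lemma follows because $\sqrt{2k}+1\le3\sqrt k$. ∎

**Proof of Lemma 2.** We have $W-\Delta\in\mathcal D$, $B\Delta=0$ and $W^T\Delta=\Delta^T\Delta$. So (S1) gives
$$\sigma^2\ge\langle\nabla f,\Delta\rangle=\|\Delta W^T\|^2-\langle E,\Delta W^T\rangle\ge\|\Delta W^T\|^2-\sqrt k\,\sigma\|\Delta W^T\| .$$
Hence $\langle\Delta^T\Delta,G\rangle=\|\Delta W^T\|^2\le4k\sigma^2$. Since $G\succeq\Delta^T\Delta$, we get $\|\Delta^T\Delta\|\le2\sqrt k\sigma$, and therefore $\operatorname{tr}(\Delta^T\Delta)\le2k\sigma$. The remaining claims follow from
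$$0\preceq\Sigma\preceq\sum_{i\in T}\Delta_i\Delta_i^T\preceq\Delta^T\Delta .\qquad∎$$

**Proof of Lemma 4.** By (4), $\nu\ge n_C/2$. Hence $\nu p\ge k\sigma$ and $\bar w_{Ch}\ge p/2$. Using (4) again, $|C\setminus T|\le8k\sigma/p^2$.

Let $\gamma$ be the mean row of $-\nabla f$ on $T$. Put $z=\sum_{i\in C\setminus T}w_i$ and $\xi=W^TE\mathbf 1_T/\nu$. Since $G=\nu uu^T+\Sigma+M$,
$$\gamma=\nu u+z-Gu+\xi=Au+z-\Sigma u+\xi .\tag{10}$$
For every vector $x$ we have $|\langle\xi,x\rangle|\le\sigma\|Wx\|/\sqrt\nu$.

*Consequences of (S1).* Replace the rows of $W$ in $T$ by $e_h$ to form $S'$, and by $e_l$ to form $S$. This gives $\gamma_h\ge\gamma_l-\sigma^2/\nu$ for every $l$.

Comparing $W$ with $W+V$ in both orders gives $|\langle\nabla f,V\rangle|\le\sigma^2$. Write $V=\mathbf 1_Tv^T-\Delta_T$, where $\Delta_T$ has rows $w_i-u$ on $T$ and zero rows elsewhere. By Lemma 2 and $\|\Delta_TW^T\|^2=\langle\Sigma,G\rangle$,
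$$\langle\nabla f,\Delta_T\rangle=\langle\Sigma,G\rangle-\langle E,\Delta_TW^T\rangle=O(k\sigma^2).$$
Thus $|\langle\gamma,v\rangle|=O(k\sigma^2/\nu)=O(\sigma)$.

*Using the light column.* Let $\omega=\|Wu\|$, and take $l$ from Lemma 3. By (10) and Cauchy-Schwarz,
$$\gamma_l\ge-\|W_l\|\,\omega-|\xi_l|\ge-O(\sqrt\sigma\,\omega+\sigma).$$
The same lower bound therefore holds for $\gamma_h$ and for $\langle\gamma,u\rangle=\gamma_h-\langle\gamma,v\rangle$. But (10) also gives
$$\langle\gamma,u\rangle\le n_Cp-\omega^2+\sqrt\sigma\,\omega .$$
It follows that $\omega=O(\sqrt{\nu p})$ and $\gamma_h\ge-O(\sqrt{\sigma\nu p})$.

*Parts (a) and (b).* Entrywise, $Wu\ge pW_h\ge0$. So $\|W_h\|$ and $\|Wv\|$ are $O(\sqrt{\nu/p})$. Hence $|\xi_h|$ and $|\langle\xi,v\rangle|$ are $O(\sqrt k\sigma)$. Also
$$\|\Sigma u\|\le2\sqrt k\sigma,\qquad z_h=0,\qquad-\langle z,v\rangle=\langle z,u\rangle\le p\,|C\setminus T|\le8k\sigma/p .$$
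Substituting these bounds into (10), and using $\sqrt k\sigma\le\sqrt{\sigma\nu p}$, proves (a) and (b).

*Part (c).* Note that $\langle u,v\rangle=d$. By (5) and Lemma 2, the four terms of (2) are, each up to an error $O(k\sigma\nu)$,
$$\nu^2d^2+\nu v^TMv,\qquad\nu^2d^2,\qquad\nu^2\|u\|^2\|v\|^2,\qquad-\nu^2\|v\|^2 .$$
Their sum is $\nu(2\nu d^2-v^TAv)$. ∎

**Proof of Theorem 2.** We have $\|P-Z^*Z^{*T}\|_2+\varepsilon\le3\theta n$. By Theorem 1, after permuting the columns of $W$, the difference $Y=W-W^*$ satisfies $\|Y\|^2=O(k^6\theta n)$. For small $c$ this gives
$$\|Y\|\le\frac{\beta\sqrt n}{8\sqrt k}.\tag{11}$$

Let $\Lambda=YW^{*T}+W^*Y^T$. For $a\le r$, let $T_a=\{i:w_i^*=e_a\}$ and let $y_a$ be the mean row of $Y$ on $T_a$. Since $e_a+y_a$ is a probability vector, $\|y_a\|^2\le2y_{aa}^2$. The mean of $\Lambda$ on $T_a\times T_a$ is $2y_{aa}$. Hence
$$\sum_{a\le r}\|y_a\|^2\le\frac{\|\Lambda\|^2}{2\beta^2n^2}.$$
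The mean of $\Lambda_{ij}$ over $j\in T_a$ is $Y_{ia}+\langle w_i^*,y_a\rangle$. Hence
$$\sum_{i}\sum_{a\le r}\big(Y_{ia}+\langle w_i^*,y_a\rangle\big)^2\le\frac{\|\Lambda\|^2}{\beta n}.$$
By the triangle inequality, the first $r$ columns of $Y$ have norm at most $2\|\Lambda\|/(\beta\sqrt n)$.

The remaining entries of row $i$ are nonnegative and sum to $-\sum_{a\le r}Y_{ia}$. Their squared norm is therefore at most $r\sum_{a\le r}Y_{ia}^2$. Thus
$$\|Y\|\le\frac{2\sqrt k}{\beta\sqrt n}\|\Lambda\| .$$
Finally, $\Lambda=WW^T-W^*W^{*T}-YY^T$, so Lemma 1 gives $\|\Lambda\|\le2\|Y\|^2+3\sqrt k\sigma^*$. With (11), this yields $\|Y\|\le\frac12\|Y\|+6k\sigma^*/(\beta\sqrt n)$. ∎

**Proof of Theorem 3.** By (2), the Hessian is $6\sqrt n$-Lipschitz on $\mathcal D$. Call $W$ *settled* if

1. $(\nabla f)_{ih}-\min_l(\nabla f)_{il}\le\tau$ whenever $w_{ih}\ge\tau$;
2. $H(V)\ge-4\sqrt n\,\tau\|V\|^2$ on $\mathcal V(W)$.

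Trimming moves $W$ by at most $2k\tau\sqrt n$, and the new support consists of the entries that were at least $\tau$. If $W$ is settled, then after trimming the left side of (S1) is at most $n(\tau+4kL\tau\sqrt n)\le\varepsilon^2$. The curvature in (S2) is at least $-(4\sqrt n+12kn)\tau\ge-\varepsilon$. So it suffices to reach a settled point.

*(a)* An FW step with $g>\tau^2$ decreases $f$ by at least $\min\{g^2/(4nL),g/2\}\ge\tau^4/(4nL)$. A curvature step is feasible, and by Taylor's theorem it decreases $f$ by at least $2\sqrt n\tau^3-\sqrt n\tau^3\ge\tau^4/(4nL)$. Since $f\ge0$, the bound on the number of updates follows. At termination condition 2 holds, and condition 1 follows from
$$g=\sum_{i,h}w_{ih}\big((\nabla f)_{ih}-\min_l(\nabla f)_{il}\big)\le\tau^2 .$$

*(b)* We use two published facts. Consider iterates $x_{s+1}=x_s+\frac2{s+2}(\varphi(x_s)+\zeta_s)$ in a polytope. Assume $\varphi$ is smooth, its forward flow preserves the polytope, and the $\zeta_s$ are bounded martingale differences.

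- Suppose $\varphi$ has finitely many zeros, and some continuous function strictly decreases along every nonconstant trajectory. Then $x_s$ converges almost surely to a zero (Benaïm, 1999, Propositions 4.1–4.2 and Corollary 6.6).
- Suppose $\mathbb E[\langle\zeta_s,e\rangle^+\mid\text{past}]$ is bounded below by a positive constant, uniformly over unit tangent vectors $e$. If the Jacobian at a relatively interior zero has an eigenvalue with positive real part, then $x_s$ converges to that zero with probability 0 (Pemantle, 1990, Theorem 1).

In Algorithm 2, the conditional mean of $S$ is the row-wise softmax $\Phi(W)$ of $-(\nabla f+\Xi)/\eta$. So $\varphi=\Phi(W)-W$, whose flow preserves $\mathcal D$ and enters its relative interior immediately. Define
$$\Psi(W)=f(W)+\langle\Xi,W\rangle+\eta\sum_{i,h}w_{ih}\log w_{ih}.$$
Along the flow, $\dot\Psi=-\eta\langle\log\Phi-\log W,\Phi-W\rangle$. This is negative unless $\varphi=0$.

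The zeros of $\varphi$ form a compact set. They are exactly the critical points of $\Psi$ in the relative interior of $\mathcal D$. By Sard's theorem, for almost every $\Xi$ they are all nondegenerate, and hence finite in number. By the first fact, the iterates converge to one of them.

The conditional covariance of $S$ is the block diagonal matrix $R$ with blocks $\operatorname{diag}(\Phi_i)-\Phi_i\Phi_i^T$. The entries of $\Phi$ are bounded away from zero on $\mathcal D$, so $R$ is uniformly positive definite on the tangent space. The noise is bounded and centered, so the hypothesis of the second fact holds.

At a zero, the Jacobian of $\varphi$ on the tangent space is $-\eta^{-1}R\,\nabla^2\Psi$. It has a positive eigenvalue whenever $\nabla^2\Psi$ has a negative tangent direction. So almost surely the limit $W$ has no such direction. For $V\in\mathcal V(W)$ this gives
$$H(V)\ge-\eta\sum_{i,h}V_{ih}^2/w_{ih}\ge-\tau\|V\|^2 .$$
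Finally, if $w_{ih}\ge\tau$, the equation $W=\Phi(W)$ gives
$$(\nabla f)_{ih}-(\nabla f)_{il}=\Xi_{il}-\Xi_{ih}+\eta\log\frac{w_{il}}{w_{ih}}\le\eta\Big(1+\log\frac1\tau\Big)\le\tau .$$
Hence $W$ is settled. ∎
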